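\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gra}[1]{\mathrm{gra}(#1)}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{No Finite Order of Cyclic Monotonicity Survives Minty's Extension:\\ Forced Rotations and Cycles of the Extragradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of the extragradient (EG) method for $0\in Fx+Tx$ asks two things of $T$: an everywhere defined resolvent and $3$-cyclic monotonicity. We ask whether some finite order $m$ of cyclic monotonicity guarantees an extension with both properties. The answer is no. For every $m$, we construct a finite $m$-cyclically monotone operator all of whose maximally monotone extensions contain a rotation by $90^\circ$, up to any prescribed error. Consequently, the only bilinear inequalities that an extension can be guaranteed to satisfy are those of plain monotonicity. Moreover, for any given stepsize, the operator can be chosen so that on each of its maximally monotone extensions EG cycles for some strongly monotone, $2$-Lipschitz $F$. On the positive side, we characterize the operators that have a maximally monotone, $n$-cyclically monotone extension, and we show that order $8K^2$ suffices to run $K$ iterations of EG inside a $3$-cyclically monotone extension.
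\end{abstract}

\section{Introduction}
An operator can be used in a splitting method once its resolvent is defined everywhere. Minty's theorem \cite{Minty} gives every monotone operator an extension with this property. Rockafellar's theorem \cite{Rock66} shows that the extension can be a subdifferential if the operator is cyclically monotone of all orders. This paper concerns the finite orders in between.

\medskip\noindent\textbf{Problem statements.}
Let $F:\R^p\to\R^p$ be monotone and $L$-Lipschitz continuous, and let $T:\R^p\rightrightarrows\R^p$ be monotone. The extragradient method for $0\in Fx+Tx$ is
\begin{equation}\label{EG}
y^k:=J_{\eta T}(x^k-\eta Fx^k),\qquad x^{k+1}:=J_{\eta T}(x^k-\eta Fy^k).\tag{EG2}
\end{equation}
Tran-Dinh's survey \cite{survey} analyzes this scheme, and its golden ratio and anchored relatives, for maximally $3$-cyclically monotone $T$. It also points out that such a $T$ need not be maximally monotone, in which case $J_{\eta T}$ is not defined everywhere. One may hope to close this gap by starting from a higher order.
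\begin{quote}
\emph{Is there a finite $m$ such that every $m$-cyclically monotone operator has a maximally monotone extension that is $3$-cyclically monotone, or at least one on which \eqref{EG} converges?}
\end{quote}

\noindent\textbf{Related work.}
The assumption of $3$-cyclic monotonicity also appears in \cite{TN24} and \cite[Remark 2.6]{ULG}. It cannot simply be dropped, since \eqref{EG} may diverge for a maximally monotone $T$ \cite[Example B.2]{ULG}.

The closest earlier result is \cite[Example 2.16]{BBBRW}, which shows that $m=3$ does not guarantee a maximally monotone, $3$-cyclically monotone extension. Further explicit maximal operators of a given order are constructed in \cite{BW08,BCo}. These examples concern extensions that keep the \emph{same} order. One-point extension theorems for finite orders are due to Voisei \cite{Voisei} and to Bauschke and Wang \cite{BW07}. To our knowledge, it has not been asked whether a large order can be traded for a small one in a full extension.

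Extension theorems also underlie performance estimation \cite{THG}, where an operator is replaced by conditions on finitely many points of its graph. The obvious conditions are known to be insufficient for some classes \cite{RTBG}. For the classes studied here, we show that no conditions on a bounded number of points are sufficient in all dimensions.

\medskip\noindent\textbf{What do we prove?}
Table~\ref{tab} compares our results with the classical ones.
\begin{itemize}
\item First, we characterize the operators with a maximally monotone, $n$-cyclically monotone extension (Theorem~\ref{th:char}). We deduce that a finite order pays for a finite number of iterations (Theorem~\ref{th:horizon}).
\item Second, in our main result, we show that an $m$-cyclically monotone operator can force every maximally monotone extension to contain an almost exact rotation (Theorem~\ref{th:main}).
\item Third, we conclude that no bilinear inequality beyond monotonicity survives extension (Theorem~\ref{th:ineq}), and that \eqref{EG} can cycle on every extension (Theorem~\ref{th:cycle}). Both parts of the question thus have a negative answer.
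\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Extensions of an $m$-cyclically monotone operator}\label{tab}
\begin{tabular}{|c|l|c|}\hline
Order & Conclusion & Source\\\hline
$m=2$ & a maximally monotone extension exists & \cite{Minty}\\
all $m$ & a subdifferential extension exists & \cite{Rock66}\\
$m=3$ & every maximally monotone extension may lose order $3$ & \cite{BBBRW}\\\hline
$m\ge 8K^2$ & order $3$ can be kept for $K$ iterations of \eqref{EG} & Theorem~\ref{th:horizon}\\
any finite $m$ & every maximally monotone extension may contain an $\epsilon$-rotation & Theorem~\ref{th:main}\\\hline
\end{tabular}
\end{table}

\noindent\textbf{What is left out?}
The dimension of our examples grows with $m$. We do not decide whether a finite order depending on $p$ suffices in a fixed space $\R^p$, and we have not optimized any constants.

\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:bg} collects the tools. Section~\ref{sec:pos} proves the positive results. Section~\ref{sec:rot} contains the main construction, and Section~\ref{sec:cons} draws its consequences.

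\section{Background and Preliminary Results}\label{sec:bg}
\subsection{Basic concepts}
Operators act on $\R^p$ or, where stated, on a real Hilbert space $\Hc$. Their graphs are nonempty. An operator is \emph{finite} if its graph is finite, and $T$ \emph{extends} $A$ if $\gra A\subseteq\gra T$.

\medskip\noindent\textbf{(a) Cyclic monotonicity.}
An operator $A$ is $m$-cyclically monotone if $\sum_{l=1}^m\ip{\xi_l,x_l-x_{l+1}}\ge0$ whenever $(x_l,\xi_l)\in\gra A$ and $x_{m+1}=x_1$. Points may repeat, so this includes all lower orders. Order $2$ is monotonicity.

\medskip\noindent\textbf{(b) Resolvents.}
We use the following facts from \cite{BC}. A monotone $T$ is maximally monotone if and only if $J_T:=(\Id+T)^{-1}$ is defined everywhere (Minty). In that case $2J_T-\Id$ is nonexpansive and maps $x+\xi$ to $x-\xi$ for each $(x,\xi)\in\gra T$. A Lipschitz map from a subset of $\Hc$ to $\Hc$ extends to $\Hc$ with the same constant (Kirszbraun).

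\medskip\noindent\textbf{(c) A theorem of the alternative.}
Suppose that finitely many real-valued concave functions on a Euclidean space are never simultaneously positive. Then some convex combination of them is nonpositive everywhere \cite[Theorem 21.1]{Rock70}.

\medskip\noindent\textbf{(d) Rotations.}
We regard $\C$ as $\R^2$. An operator $T$ on $\Hc$ \emph{contains an $\epsilon$-rotation} if there are $\bar x,\bar\xi\in\Hc$ and a real-linear isometry $U:\C\to\Hc$ such that, for every $|z|\le\frac12$, some $(x,\xi)\in\gra T$ satisfies
\begin{equation}\label{eq:rot}
\nm{x-\bar x-Uz}\le\epsilon\qquad\text{and}\qquad\nm{\xi-\bar\xi-U(\ii z)}\le\epsilon.
\end{equation}

\subsection{Circulations and their traces}
A \emph{circulation} on a finite set $W$ is a nonnegative matrix $C$ whose $j$-th row and $j$-th column have the same sum $d_j$ for each $j$. Every circulation is a nonnegative combination of simple cycles. We call $C$ \emph{$n$-cyclic} if it is a nonnegative combination of closed walks of length at most $n$. The corresponding Markov chains are the centered chains of \cite{Mathieu}. Given pairs $(x_j,\xi_j)$ for $j\in W$, put
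\[
\cost(C):=\sum_{j,k\in W}C_{jk}\ip{\xi_j,x_j-x_k}.
\]
An operator is $n$-cyclically monotone exactly when all $n$-cyclic circulations have nonnegative cost on its graph.

Split $W$ into a nonempty set $V$ of \emph{visible} nodes and a set $H$ of \emph{hidden} nodes, and consider the Markov chain with transition probabilities $C_{jk}/d_j$. A hidden node is \emph{idle} if $V$ cannot be reached from it. Every edge of $C$ lies on a cycle, so idle nodes exchange no flow with the other nodes. For a non-idle $h\in H$, let $\pi_h(k)$ be the probability that the chain started at $h$ first enters $V$ at $k$. For idle $h$, set $\pi_h:=0$. The \emph{trace} of $C$ is
\[
C^V_{jk}:=C_{jk}+\sum_{h\in H}C_{jh}\pi_h(k),\qquad j,k\in V.
\]

\begin{lemma}\label{le:trace}
If $x_h=\sum_{k\in V}\pi_h(k)x_k$ for all $h\in H$, then $\cost(C)=\cost(C^V)$, whatever the vectors $\xi_h$ are.
\end{lemma}
\begin{proof}
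For $h\in H$, the Markov property gives $\sum_kC_{hk}(x_h-x_k)=0$, so the hidden rows contribute nothing. In a visible row $j$, substitute $x_j-x_h=\sum_k\pi_h(k)(x_j-x_k)$ for each non-idle $h$.
\end{proof}

\begin{lemma}\label{le:order}
If $C$ is $n$-cyclic and $|H|\le N$, where $n,N\ge2$, then $C^V$ is $(n-1)N^2$-cyclic.
\end{lemma}
\begin{proof}
Discard the idle nodes and fix a decomposition of $C$ into closed walks of length at most $n$. Walks inside $V$ pass unchanged to the trace. In the other walks, call a maximal run of visible nodes a \emph{segment}. A segment $s$ has at most $n-1$ nodes and carries the weight $w_s$ of its walk. Its \emph{type} is the pair $(h,h')$ of hidden nodes just before and just after it. Let $w(h,h')$ be the total weight of this type, and let $w(h):=\sum_{h'}w(h,h')$ be the flow from $h$ to $V$.

Let $\Pi$ be the transition matrix restricted to $H$. The chain started at $h'$ first leaves $H$ from the node $k$ with probability $q(h',k):=(\Id-\Pi)^{-1}_{h'k}\,w(k)/d_k$. The flow from $V$ to $h'$ is $\iota_{h'}:=\sum_hw(h,h')$, and conservation of flow on $H$ reads $d=\iota+d\Pi$. Hence
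\begin{equation}\label{eq:conserve}
\sum_{h,h'}w(h,h')\,q(h',k)=w(k).
\end{equation}
By definition, the remaining part of $C^V$ consists of two kinds of edges. The inner edges of each segment $s$ have weight $w_s$. For segments $s,s'$ of types $(h,h')$ and $(k,k')$, there is an edge of weight $w_s\,q(h',k)\,w_{s'}/w(k)$ from the end of $s$ to the start of $s'$.

By \eqref{eq:conserve}, the matrix $M_{(h,h'),(k,k')}:=w(h,h')\,q(h',k)\,w(k,k')/w(k)$ is a circulation on the types of positive weight, with row sums $w(h,h')$. Decompose it into simple cycles, which have length at most $N^2$, and traverse each loop twice with half its weight. In each cycle, replace every occurrence of a type $(h,h')$ by an independent random segment $s$ of that type, chosen with probability $w_s/w(h,h')$. Concatenating gives closed walks in $V$ of length at most $(n-1)N^2$. Their expected total edge weights are exactly those listed above.
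\end{proof}

\section{Extensions That Keep Cyclic Monotonicity}\label{sec:pos}
Once the arguments of the resolvent are fixed, each cyclic inequality is concave in the unknown values. Convex duality then leads to Markov chains, as it does in Ball's approach to Lipschitz extension \cite{Ball}.

\subsection{Adding finitely many resolvent values}
Fix $(x^\circ,\xi^\circ)\in\gra A$. For $u\in\R^p$, let $B(u):=\{x:\ip{u-x-\xi^\circ,x-x^\circ}\ge0\}$, the closed ball with diameter $[x^\circ,u-\xi^\circ]$.

\begin{lemma}\label{le:finite}
Let $n\ge2$ and $u_1,\dots,u_N\in\R^p$. Suppose that $\cost(C^V)\ge0$ on $\gra A$ for every $n$-cyclic circulation $C$ with $N$ hidden nodes. Let $S(u_1,\dots,u_N)$ be the set of all $(x_1,\dots,x_N)$ such that $\gra A\cup\{(x_h,u_h-x_h):h\le N\}$ is $n$-cyclically monotone. Then this set is nonempty, closed, convex, and contained in $\prod_hB(u_h)$.
\end{lemma}
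\begin{proof}
Regard the points of $\gra A$ as visible and the $N$ new points as hidden. For a closed walk $c=(j_1,j_2,\dots)$ of length at most $n$, let $\varphi_c(x_1,\dots,x_N)$ be its cost. Put $y_j:=x_j$ at hidden nodes and $y_j:=0$ at visible ones. Then $\varphi_c$ is an affine function plus
\[
-\sum_l\ip{y_{j_l},y_{j_l}-y_{j_{l+1}}}=-\frac12\sum_l\nm{y_{j_l}-y_{j_{l+1}}}^2,
\]
so it is concave. Hence $S=\bigcap_c\{\varphi_c\ge0\}$ is closed and convex. The walks of length two through $(x^\circ,\xi^\circ)$ give $S\subseteq\prod_hB(u_h)$.

By compactness, it suffices to prove $S\ne\emptyset$ when $\gra A$ is finite and contains $(x^\circ,\xi^\circ)$. Any convex combination of the $\varphi_c$ is the cost of an $n$-cyclic circulation $C$. By Lemma~\ref{le:trace}, it takes the value $\cost(C^V)\ge0$ at some point. For each $\tau>0$, the theorem of the alternative therefore gives a point where $\varphi_c+\tau>0$ for all $c$. The walks of length two keep these points bounded as $\tau\downarrow0$, and any limit point belongs to $S$.
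\end{proof}

\subsection{Extension theorems}
\begin{theorem}\label{th:char}
For $n\ge2$ and $A:\R^p\rightrightarrows\R^p$, the following statements are equivalent.
\begin{itemize}
\item[$\mathrm{(a)}$] $A$ has an extension that is maximally monotone and $n$-cyclically monotone.
\item[$\mathrm{(b)}$] Every trace of an $n$-cyclic circulation has nonnegative cost on $\gra A$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $T$ be as in (a), and let $(x_j,\xi_j)\in\gra A$ for $j\in V$. For $\lambda>0$, let $T_\lambda$ have the graph $\{(x+\lambda\xi,\xi):(x,\xi)\in\gra T\}$. It has full domain by Minty's theorem. It is $n$-cyclically monotone because each cyclic sum increases by $\frac\lambda2\sum_l\nm{\xi_l-\xi_{l+1}}^2$. Place $(x_j+\lambda\xi_j,\xi_j)$ at the visible nodes, define $x_h$ as in Lemma~\ref{le:trace}, and take $\xi_h\in T_\lambda x_h$. Then $\cost(C^V)=\cost(C)\ge0$ for these pairs. Letting $\lambda\downarrow0$ proves (b).

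Conversely, assume (b). By Lemma~\ref{le:finite} and the compactness of $\prod_{u\in\R^p}B(u)$, we can choose $x(u)$ for all $u\in\R^p$ at once so that $\gra A\cup\{(x(u),u-x(u)):u\in\R^p\}$ is $n$-cyclically monotone. The resolvent of this operator is defined everywhere, so it is maximally monotone.
\end{proof}

\begin{theorem}\label{th:horizon}
Let $K\ge1$, let $A$ be $8K^2$-cyclically monotone, let $F$ be continuous, and fix $\eta>0$ and $x^0\in\R^p$. Then $A$ has a maximally $3$-cyclically monotone extension $T$ for which the first $K$ iterations of \eqref{EG} are well defined.
\end{theorem}
\begin{proof}
Replacing $A$ and $F$ by $\eta A$ and $\eta F$, we may take $\eta=1$. Let $X:=(y^0,x^1,\dots,y^{K-1},x^K)$ collect the $N:=2K$ unknown resolvent values. The $h$-th argument $u_h(X)$ of the resolvent in \eqref{EG} is a continuous function of $X_1,\dots,X_{h-1}$. Choose closed balls $B_1,\dots,B_N$ successively so that $B(u_h(X))\subseteq B_h$ whenever $X_j\in B_j$ for all $j<h$.

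By Lemmas~\ref{le:order} and \ref{le:finite} with $n=3$, the map $X\mapsto S(u_1(X),\dots,u_N(X))$ sends points of $\prod_hB_h$ to nonempty convex subsets of it. Its graph is closed, so Kakutani's theorem gives a fixed point $X$. Add the pairs $(X_h,u_h(X)-X_h)$ to $\gra A$ and apply Zorn's lemma.
\end{proof}

\begin{remark}
Traces of symmetric matrices are symmetric, so the case $n=2$ of Theorem~\ref{th:char} is the classical extension theorem. In Theorem~\ref{th:horizon}, the extension depends on $F$, $\eta$, $x^0$ and $K$. The next two sections show that, in general, no single extension serves all problems.
\end{remark}

\section{Cyclically Monotone Operators That Force a Rotation}\label{sec:rot}
The cyclic sums of the rotation $z\mapsto\ii z$ are multiples of signed areas. We build a tree-like network of triangles in which polygons with $m$ vertices enclose little area, and we prescribe the operator only on a sparse subset. An energy estimate then forces the rotation on some triangle of the network.

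Three known ideas enter. Flows over a finite field on a graph of large girth were used for Hilbert space embeddings by Arzhantseva, Guentner and \v{S}pakula \cite{AGS}. Lemma~\ref{le:thin} is the bounded-defect property of counting quasimorphisms \cite{Brooks}. Fractional powers of negative definite kernels are classical \cite{BCR}.

\subsection{The construction}
\noindent\textbf{(a) Parameters.}
Fix $m\ge3$ and $\epsilon\in(0,1)$. Let $\omega:=e^{2\pi\ii/3}$, $\rho:=(\epsilon^2/(153m))^2$ and $r:=\lceil2/\rho^2\rceil$. Using the principal branch, choose $\delta\in(0,1)$ small and then $g$ large so that
\begin{equation}\label{eq:par}
\kappa:=\max\{|w^{1-\delta}-w|:\ |w|\le4,\ \re w\ge0\}\le\frac{\rho^2}{m}\qquad\text{and}\qquad g^{-\delta}\le\frac{\rho^2}{m}.
\end{equation}

\noindent\textbf{(b) The base graph.}
Take a finite bipartite graph with edge set $E$ and no cycle shorter than $g$, whose two classes consist of \emph{sites} of degree $r$ and \emph{switches} of degree $3$. To obtain one, start from the complete bipartite graph $K_{3,r}$ and repeat the following step. The new nodes are the pairs $(v,c)$ with $c\in\Z_2^E$, and each edge $e=\{v,v'\}$ joins $(v,c)$ to $(v',c+1_e)$. This preserves the degrees. A new cycle projects to a closed non-backtracking walk that uses each edge an even number of times, so the girth at least doubles.

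Label the edges at a switch $t$ by $(t,k)$, $k\in\Z_3$, and orient $(t,k)$ from $t$ to its site $v(t,k)$.

\medskip\noindent\textbf{(c) The network of triangles.}
A flow $f\in\Z_3^E$ has boundary $\partial f:=\sum_{t,k}f(t,k)(1_{v(t,k)}-1_t)$. Fix a site $v_0$, and let
\[
\Omega:=\{f\in\Z_3^E:\ \partial f=1_v-1_{v_0}\text{ for some site }v\}.
\]
The site $v=v(f)$ is unique. If $v(f)=v(t,k)$, then the three flows $f-1_{(t,k)}+1_{(t,l)}$, $l\in\Z_3$, belong to $\Omega$. We say that they form a \emph{triangle at $t$} and that they are \emph{neighbors}. Each $f$ lies in $r$ triangles and has $2r$ neighbors, and two neighbors share exactly one triangle.

Let $\theta_t(f):=\sum_kk\,f(t,k)\in\Z_3$. On a triangle at $t$, the function $\theta_t$ takes all three values, while every other $\theta_{t'}$ is constant. Define
\[
D(f,f'):=|\{e\in E:f(e)\ne f'(e)\}|,\qquad z(f,f'):=\sum_t\big(1-\omega^{\theta_t(f)-\theta_t(f')}\big),\qquad\psi:=z^{1-\delta}.
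\]
The flow $f-f'$ has zero boundary at each switch, so it is nonzero on none or on at least two of the edges there. Hence $|z|\le\frac{\sqrt3}{2}D\le D$.

\medskip\noindent\textbf{(d) The visible set.}
There is a set $V\subseteq\Omega$ such that
\begin{equation}\label{eq:V}
|V|\le2\rho|\Omega|\quad\text{and}\quad\text{every }f\notin V\text{ has at least }\rho r\text{ neighbors in }V.
\end{equation}
Indeed, select each flow independently with probability $\rho$. By Chebyshev's inequality, a flow has fewer than $\rho r$ selected neighbors with probability at most $2/(\rho r)\le\rho$. Adding all such flows to the selected ones gives a set of expected size at most $2\rho|\Omega|$.

\medskip\noindent\textbf{(e) The operator.}
For $\lambda>0$, the matrix $(e^{-\lambda z(f,f')})$ is a positive multiple of the entrywise exponential of a Gram matrix, so it is positive semidefinite. Since
\[
z^{1-\delta}=\frac{1-\delta}{\Gamma(\delta)}\int_0^\infty(1-e^{-\lambda z})\lambda^{\delta-2}\,d\lambda,
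\]
the Hermitian matrix $-\psi$ is positive semidefinite on vectors with zero sum. Hence there are vectors $s_f\in\C^\Omega$ with
\begin{equation}\label{eq:gram}
\ip{s_f-s_o,\,s_{f'}-s_o}_{\C}=\psi(f,o)+\psi(o,f')-\psi(f,f')\qquad(f,f',o\in\Omega).
\end{equation}
To see this, take Gram vectors for one fixed $o$; the identity for the other $o$ follows by expansion. Here $\ip{\cdot,\cdot}_\C$ is linear in its first argument, and its real part is our real inner product.

Next, let $b_f\in\R^{E\times\Z_3}\times\R^\Omega$ have the entry $\rho$ at each position $(e,f(e))$, the entry $m$ at position $f$ if $f\in V$, and zeros elsewhere. Then
\begin{equation}\label{eq:b}
\nm{b_f-b_{f'}}^2=2\rho^2D(f,f')+m^2\big(1_V(f)+1_V(f')\big)\qquad(f\ne f').
\end{equation}
In the product of the two spaces, which we identify with $\R^p$, define
\begin{equation}\label{eq:A}
x_f:=(s_f,b_f),\qquad\xi_f:=(\ii s_f,b_f),\qquad\gra A:=\{(x_f,\xi_f):f\in V\}.
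\end{equation}

\subsection{Key estimates}
\begin{lemma}\label{le:thin}
Let $f_1,\dots,f_m\in\Omega$ and $f_{m+1}:=f_1$. If $\sum_lD(f_l,f_{l+1})<g$, then $\big|\sum_l\im z(f_l,f_{l+1})\big|\le m^2$.
\end{lemma}
\begin{proof}
The supports of the flows $f_{l+1}-f_l$ contain fewer than $g$ edges in total, so their union is a forest. The flow $f_l-f_1$ is supported in this forest and has boundary $1_{v(f_l)}-1_{v(f_1)}$. A boundary sums to zero on each component, and a flow on a forest is determined by its boundary. Thus $f_l-f_1$ is the unit flow along the path of the forest from $v(f_1)$ to $v(f_l)$.

These paths form a tree rooted at $v(f_1)$ with at most $m-1$ leaves, so fewer than $m$ switches have two children. Each of them contributes at most $m$ in absolute value to the sum. At any other switch $t$, the closed sequence $\theta_t(f_1),\dots,\theta_t(f_{m+1})$ takes at most two values. It moves between them equally often in both directions, so its contribution is zero.
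\end{proof}

\begin{lemma}\label{le:cyc}
The operator $A$ in \eqref{eq:A} is $m$-cyclically monotone.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_m\in V$ be not all equal. Write $z_l:=z(f_l,f_{l+1})$ and $D:=\sum_lD(f_l,f_{l+1})\ge1$. We have $\re\ip{\ii s,s-s'}_\C=\im\ip{s,s'}_\C$, and cyclic sums are invariant under translation. Using \eqref{eq:gram}, $\psi(o,f)=\overline{\psi(f,o)}$ and \eqref{eq:b}, we get
\[
\sum_l\ip{\xi_{f_l},x_{f_l}-x_{f_{l+1}}}=\frac12\sum_l\nm{b_{f_l}-b_{f_{l+1}}}^2-\sum_l\im z_l^{1-\delta}\ \ge\ \rho^2D+m^2-\Big|\sum_l\im z_l^{1-\delta}\Big|.
\]
If $D\ge g$, then the last absolute value is at most $mD^{1-\delta}\le\rho^2D$ by \eqref{eq:par}. If $D<g$, then \eqref{eq:par} with $w=z_l/D$ gives $|z_l^{1-\delta}-D^{-\delta}z_l|\le\kappa D$. By Lemma~\ref{le:thin}, the absolute value is then at most $m^2+m\kappa D\le m^2+\rho^2D$. The cyclic sum is nonnegative in both cases.
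\end{proof}

For a vector-valued map $a$ on $\Omega$, let $\hat a_f$ be its mean over the neighbors of $f$.

\begin{lemma}\label{le:local}
\begin{itemize}
\item[$\mathrm{(a)}$] For every $o\in\Omega$, we have $\nm{\hat s_o-s_o}^2\le3\rho^2$.
\item[$\mathrm{(b)}$] Let $f_0,f_1,f_2$ form a triangle at $t$ with $\theta_t(f_k)=k$. Then there are a vector $\bar s$ and a unit vector $e$ such that $\nm{s_{f_k}-\bar s-\omega^ke}\le\rho$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For neighbors $f,f'$ of $o$, all values of $D$ among these three flows are at most $4$. Hence \eqref{eq:gram} differs by at most $3\kappa$ from
\[
z(f,o)+z(o,f')-z(f,f')=\sum_t\big(\omega^{\theta_t(f)}-\omega^{\theta_t(o)}\big)\overline{\big(\omega^{\theta_t(f')}-\omega^{\theta_t(o)}\big)}.
\]
This sum has modulus $3$ if $f$ and $f'$ lie in the same triangle through $o$, and it vanishes otherwise. Averaging over $f$ and $f'$ gives $\nm{\hat s_o-s_o}^2\le3/r+3\kappa\le3\rho^2$.

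(b) Write $s_{f_k}=\bar s+\omega^ke_++\omega^{-k}e_-$, where $\bar s$ is the centroid and $e_\pm:=\frac13\sum_k\omega^{\mp k}s_{f_k}$. By \eqref{eq:gram},
\[
\nm{e_\pm}^2=-\frac19\sum_{k,l}\omega^{\mp(k-l)}\psi(f_k,f_l).
\]
With $z(f_k,f_l)=1-\omega^{k-l}$ in place of $\psi$, the right-hand side equals $1$ for $e_+$ and $0$ for $e_-$. Thus $|\nm{e_+}^2-1|\le\kappa$ and $\nm{e_-}^2\le\kappa$. For $e:=e_+/\nm{e_+}$, the error is at most $\kappa+\sqrt\kappa\le\rho$, since $\kappa\le\rho^2/3$.
\end{proof}

\subsection{The main result}
\begin{theorem}\label{th:main}
Let $m\ge3$.
\begin{itemize}
\item[$\mathrm{(a)}$] For every $\epsilon\in(0,1)$, there are $p$ and a finite $m$-cyclically monotone operator on $\R^p$ such that every maximally monotone extension, to $\R^p$ or to any Hilbert space containing $\R^p$, contains an $\epsilon$-rotation.
\item[$\mathrm{(b)}$] There is an $m$-cyclically monotone operator on $\ell^2$ with countable graph such that every maximally monotone extension contains an $\epsilon$-rotation for every $\epsilon>0$.
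\end{itemize}
\end{theorem}
\begin{proof}
(a) The operator $A$ in \eqref{eq:A} is $m$-cyclically monotone by Lemma~\ref{le:cyc}. Let $T$ be a maximally monotone extension. For all $f\in\Omega$, put
\[
u_f:=x_f+\xi_f=((1+\ii)s_f,2b_f),\qquad w_f:=x_f-\xi_f=((1-\ii)s_f,0),\qquad h_f:=(2J_T-\Id)u_f-w_f.
\]
Then $h=0$ on $V$, and
\begin{equation}\label{eq:graph}
\big(x_f+\tfrac12h_f,\ \xi_f-\tfrac12h_f\big)=(J_Tu_f,\ u_f-J_Tu_f)\in\gra T\qquad(f\in\Omega).
\end{equation}

\emph{Step 1: $h$ has small energy.} Let $\Ec(a,a')$ be the mean of $\ip{a_f-a_{f'},a'_f-a'_{f'}}$ over all pairs of neighbors, and let $\Ec(a):=\Ec(a,a)$. Neighbors have $D=2$, so \eqref{eq:V} and \eqref{eq:b} give
\[
\Ec(b)\le4\rho^2+4m^2\rho\le5m^2\rho.
\]
Since $2J_T-\Id$ is nonexpansive, we have $\Ec(w+h)\le\Ec(u)=\Ec(w)+4\Ec(b)$, that is,
\begin{equation}\label{eq:energy}
\Ec(h)\le4\Ec(b)-2\Ec(w,h).
\end{equation}
Summation by parts gives $\Ec(w,h)=\frac2{|\Omega|}\sum_f\ip{w_f-\hat w_f,h_f}$, and Lemma~\ref{le:local}(a) gives $\nm{w_f-\hat w_f}\le\sqrt6\,\rho$. By \eqref{eq:V}, $h$ vanishes on at least a fraction $\rho/2$ of the neighbors of each $f\notin V$. Therefore
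\[
\frac1{|\Omega|}\sum_f\nm{h_f}^2\le\frac2\rho\,\Ec(h).
\]
The Cauchy--Schwarz and Young inequalities now yield $2|\Ec(w,h)|\le2\sqrt{48\rho\,\Ec(h)}\le\frac12\Ec(h)+96\rho$. Substituting into \eqref{eq:energy} and using $m\ge3$, we obtain
\[
\Ec(h)+\Ec(b)\le9\Ec(b)+192\rho\le67m^2\rho.
\]

\emph{Step 2: a rotation on one triangle.} The triangles partition the pairs of neighbors. Hence some triangle $f_0,f_1,f_2$, numbered as in Lemma~\ref{le:local}(b), satisfies
\[
\nm{h_{f_k}-h_{f_0}}^2+\nm{b_{f_k}-b_{f_0}}^2\le201m^2\rho\qquad(k=0,1,2).
\]
In particular, $\nm{b_{f_k}-b_{f_0}}+\frac12\nm{h_{f_k}-h_{f_0}}\le16m\sqrt\rho$. With $\bar s$ and $e$ from that lemma, set
\[
Uz:=(ze,0),\qquad\bar x:=(\bar s,b_{f_0})+\tfrac12h_{f_0},\qquad\bar\xi:=(\ii\bar s,b_{f_0})-\tfrac12h_{f_0}.
\]
Let $(X_k,\Xi_k)$ be the point \eqref{eq:graph} at $f_k$. It satisfies \eqref{eq:rot} for $z=\omega^k$ with error at most $\epsilon':=17m\sqrt\rho=\epsilon^2/9$. Since $\ip{Uz,U(\ii z)}=0$ for all $z$, it follows that
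\begin{equation}\label{eq:gap}
\ip{X_k-X_l,\Xi_k-\Xi_l}\le4\sqrt3\,\epsilon'+4\epsilon'^2\le11\epsilon'.
\end{equation}

\emph{Step 3: from the triangle to the disc.} Any $z$ with $|z|\le\frac12$ is a convex combination $\sum_k\lambda_k\omega^k$. Put $X:=\sum_k\lambda_kX_k$ and $\Xi:=\sum_k\lambda_k\Xi_k$. By Minty's theorem, there is $(x,\xi)\in\gra T$ with $x+\xi=X+\Xi$. Monotonicity and \eqref{eq:gap} give
\[
0\le\sum_k\lambda_k\ip{x-X_k,\xi-\Xi_k}=-\nm{x-X}^2+\sum_{k<l}\lambda_k\lambda_l\ip{X_k-X_l,\Xi_k-\Xi_l}\le-\nm{x-X}^2+4\epsilon'.
\]
Since $\nm{\xi-\Xi}=\nm{x-X}$, both errors in \eqref{eq:rot} are at most $\epsilon'+2\sqrt{\epsilon'}\le3\sqrt{\epsilon'}=\epsilon$.

(b) For $j\ge2$, take the operator $A_j$ from (a) with $\epsilon=1/j$, and translate its graph so that it contains $(0,0)$. Place these operators in mutually orthogonal subspaces of $\ell^2$, and take the union of their graphs. Every point of the union projects to a point of each $\gra{A_j}$. Hence a cyclic sum of the union is a sum of cyclic sums of the $A_j$, and the union is $m$-cyclically monotone. Part (a) applies to each $A_j$.
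\end{proof}

\section{Consequences for the Extragradient Method}\label{sec:cons}
\subsection{Which inequalities survive extension?}
Given $Q\in\R^{n\times n}$, we say that $T$ \emph{satisfies $Q$} if $\sum_{k,l}Q_{kl}\ip{\xi_k,x_l}\ge0$ for all $(x_1,\xi_1),\dots,(x_n,\xi_n)\in\gra T$. Examples are $n$-cyclic monotonicity and $\sigma$-angle-boundedness \cite{BH}, which reads $\ip{\xi_1-\xi_3,x_3-x_2}\le\sigma\ip{\xi_1-\xi_2,x_1-x_2}$.

\begin{theorem}\label{th:ineq}
For $m\ge3$ and $Q\in\R^{n\times n}$, the following statements are equivalent.
\begin{itemize}
\item[$\mathrm{(a)}$] In every dimension, every finite $m$-cyclically monotone operator has a maximally monotone extension that satisfies $Q$.
\item[$\mathrm{(b)}$] There are $c_{kl}\ge0$ such that $\sum_{k,l}Q_{kl}\ip{\xi_k,x_l}=\sum_{k<l}c_{kl}\ip{\xi_k-\xi_l,x_k-x_l}$ identically.
\end{itemize}
In particular, $\mathrm{(a)}$ fails for $n$-cyclic monotonicity whenever $n\ge3$, and for $\sigma$-angle-boundedness with any $\sigma$.
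\end{theorem}
\begin{proof}
Under (b), every monotone operator satisfies $Q$, so (a) holds. Conversely, assume (a), and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. For every $a\in\R^n$, the sets $\{(e_k+a,e_k)\}_k$ and $\{(e_k,e_k+a)\}_k$ are cyclically monotone of all orders, so they satisfy $Q$. As $a$ is arbitrary, all row and column sums of $Q$ vanish. The inequality is therefore invariant under translations.

Suppose that $Q_{kl}>Q_{lk}$. Put $z_k:=\ii/2$, $z_l:=1/2$, and $z_j:=0$ otherwise. On the pairs $(z_j,\ii z_j)$, the form equals $-(Q_{kl}-Q_{lk})/4<0$. By continuity, for small $\epsilon$ no operator containing an $\epsilon$-rotation satisfies $Q$. This contradicts (a) by Theorem~\ref{th:main}. Hence $Q$ is symmetric, and the identity in (b) holds with $c_{kl}:=-Q_{kl}$.

Finally, fix $k<l$. Take $x_j:=e_j$ for all $j$, $\xi_k:=-e_l$, and $\xi_j:=0$ for $j\ne k$. All numbers $\ip{\xi_j,x_j-x_{j'}}$ are nonnegative, so this set is cyclically monotone of all orders and satisfies $Q$. On it the form equals $c_{kl}$, so $c_{kl}\ge0$.

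The last claim holds because the matrices of the listed inequalities are not symmetric.
\end{proof}

\begin{remark}
A closed walk splits into simple cycles. By \cite{Rock66}, any $m$ points of an $m$-cyclically monotone graph therefore lie in the graph of a subdifferential. Hence, for $n\ge3$, no test applied to subsets of bounded size can decide in all dimensions whether finite data come from a maximally monotone, $n$-cyclically monotone operator. The exact conditions are those of Theorem~\ref{th:char}.
\end{remark}

\subsection{Cycling on every extension}
\begin{lemma}\label{le:cycle}
For every $\eta>0$, there is $\epsilon>0$ with the following property. If a maximally monotone operator $T$ on $\Hc$ contains an $\epsilon$-rotation, then \eqref{EG} has a nonconstant periodic orbit for some strongly monotone, $2$-Lipschitz $F:\Hc\to\Hc$.
\end{lemma}
\begin{proof}
We first treat the model $Tz=\ii z$, $Fz=az$ on $\C$, where $a:=-\ii+w$. Here \eqref{EG} reads $y^k=\mu x^k$ and $x^{k+1}=\lambda x^k$, with
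\begin{equation}\label{eq:model}
(1+\ii\eta)\mu=1-\eta a,\qquad(1+\ii\eta)\lambda=1-\eta a\mu.
\end{equation}
At $w=0$, we have $\lambda=\mu=1$, $\frac{d\mu}{dw}=-\frac{\eta}{1+\ii\eta}$ and $\frac{d\lambda}{dw}=-\frac{\eta(1+2\ii\eta)}{(1+\ii\eta)^2}\ne0$. By the inverse function theorem, for small real $\phi$ we can choose $w=O(\phi)$ with $\lambda=e^{\ii\phi}$. For this choice,
\[
\re w=\frac{2\eta^2\phi}{1+4\eta^2}+O(\phi^2),\qquad|\mu|=1+\frac{\eta\phi}{1+4\eta^2}+O(\phi^2).
\]
Fix $\phi=2\pi/N$ with $N\ge2$ so large that $\nu:=\re w>0$, $|w|\le\frac12$ and $1<|\mu|\le2$. The $2N$ points $z_k:=\lambda^k/4$ and $\mu z_k$, $k\in\Z_N$, are distinct and lie in the disc $|z|\le\frac12$. Let $d>0$ be their minimum distance. All these choices depend only on $\eta$.

Now let $T$ contain an $\epsilon$-rotation, where $\epsilon<d/2$. For $k\in\Z_N$, let $(x^k,\xi^k)$ and $(y^k,\zeta^k)$ be points of $\gra T$ satisfying \eqref{eq:rot} for $z_k$ and $\mu z_k$, respectively. The affine map
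\[
F_0x:=-\bar\xi+U\big(a\,U^*(x-\bar x)\big)+(\Id-UU^*)(x-\bar x)
\]
is $\nu$-strongly monotone and $\frac32$-Lipschitz. Prescribe
\begin{equation}\label{eq:F}
Fx^k:=\frac{x^k-y^k}{\eta}-\zeta^k,\qquad Fy^k:=\frac{x^k-x^{k+1}}{\eta}-\xi^{k+1}.
\end{equation}
By \eqref{eq:rot} and \eqref{eq:model}, $F-F_0$ has norm at most $(2/\eta+5/2)\epsilon$ at these $2N$ points, which are at least $d-2\epsilon$ apart. For small $\epsilon$, the map $F-F_0$ is thus $\frac\nu2$-Lipschitz on them. Extend it to $\Hc$ by Kirszbraun's theorem. The resulting $F$ is $\frac\nu2$-strongly monotone and $2$-Lipschitz, and \eqref{eq:F} says precisely that $(x^k,y^k)$ is an orbit of \eqref{EG}.
\end{proof}

\begin{theorem}\label{th:cycle}
For every $m\ge3$ and $\eta>0$, there is a finite $m$-cyclically monotone operator $A$ on some $\R^p$ with the following property. For every maximally monotone extension $T$ of $A$, there is a strongly monotone, $2$-Lipschitz $F$ such that \eqref{EG} has a nonconstant periodic orbit. On $\ell^2$, one $m$-cyclically monotone operator has this property for all $\eta>0$ simultaneously.
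\end{theorem}
\begin{proof}
Combine Lemma~\ref{le:cycle} with parts (a) and (b) of Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
In Theorem~\ref{th:cycle}, $F+T$ is maximally and strongly monotone, so it has a unique zero. The product $\eta L=2\eta$ may be arbitrarily small. The theorem does not contradict \cite[Theorem 4.1]{survey}, because none of these extensions is $3$-cyclically monotone.
\end{remark}

\section{Conclusion and Further Remarks}
Monotonicity and cyclic monotonicity of all orders both survive the passage to a maximally monotone extension. We have shown that, uniformly in the dimension, a finite order guarantees no bilinear inequality beyond monotonicity, and it does not guarantee convergence of \eqref{EG} either. The two requirements on $T$ must therefore be verified together, and Theorem~\ref{th:char} says exactly when both can be met.

Two questions remain open. The first is whether a finite order $m(p)$ suffices in a fixed dimension $p\ge2$. The second is the smallest order that can replace $8K^2$ in Theorem~\ref{th:horizon}.

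\end{document}
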